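# A SHORT CONVERGENCE PROOF FOR THE PENALTY FUNCTION ALGORITHM WITH OBJECTIVE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Meng, Hu and Dang for their penalty function algorithm with objective parameters, for continuous problems with a connected and compact feasible set. One comparison with a suitable feasible point shows that the algorithm is a bisection for the optimal value and bounds the error of every iterate. The original statement puts no regularity condition on the constraint penalty $P$, although its proof needs one, and we show that without one a limit point can be infeasible. We prove the theorem under a condition that holds for every lower semicontinuous or nondecreasing $P$, and we show that this condition is necessary. The condition is used only for the feasibility of limit points.

*2000 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C30.

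*Key words and phrases.* Nonlinear programming, penalty function, objective parameter, bisection.

## 1. Introduction.

Let $I=\{1,\dots,m\}$ and $I_0=I\cup\{0\}$, and let $f_i:R^n\to R$ for $i\in I_0$. We are concerned with the problem

$$
(\mathrm P)\qquad \min\ f_0(x)\quad \text{s.t.}\quad f_i(x)\le 0,\ i\in I.
$$

We write $X$ for its feasible set, $M_*$ for its optimal value, and $t^+=\max\{t,0\}$.

Classical penalty methods, such as that of Zangwill [10], put an adjustable weight on the constraint violation. Another approach adjusts a target $M$ for the objective. For equality constraints $g(x)=0$, Morrison [8] minimized

$$
(f_0(x)-M)^2+|g(x)|^2
$$

along a sequence of targets. Meng, Hu, Dang and Yang [7] studied a function of this type for inequality constraints. Later work on objective penalty functions treats bilevel programs [5] and exactness [4].

For convex problems, Lemaréchal, Nemirovskii and Nesterov [3] found $M_*$ as the smallest zero of

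$$
M\mapsto \min_x\ \max\{f_0(x)-M,\ f_1(x),\dots,f_m(x)\}.
$$

Aravkin et al. [1] and Estrin and Friedlander [2] analyzed related level-set methods, and Wang, Shi and Jiang [9] used bisection on the optimal value in convex bilevel optimization. Our view of the algorithm below as a search for a smallest zero comes from this literature.

Meng, Hu and Dang [6] introduced the function

$$
F(x,M)=Q(f_0(x)-M)+\sum_{i\in I}P(f_i(x)).
$$

Here, and throughout this paper, $Q,P:R\to[0,+\infty]$ have the following properties:

- $Q(t)=0$ exactly when $t=0$, and $Q$ is strictly increasing on $[0,\infty)$, hence finite there;
- $P(t)=0$ exactly when $t\le0$.

Their main result [6, Theorem 2.4] concerns an algorithm, called OPFA, that minimizes $F(\cdot,M)$ for a sequence of targets. It assumes that $X$ is connected and compact, that $Q$ and the $f_i$ are continuous, and that certain level sets are bounded. It asserts that a finite run ends at an optimal solution or an $\epsilon$-solution, and that an infinite run is bounded and has only optimal limit points.

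The proof in [6] is the only one we know (of [4], [5] and [7] we have seen only the abstracts). It uses two preliminary theorems and a two-case induction on the search intervals. It then shows that the endpoints have a common limit, identifies that limit, and makes separate comparisons for boundedness and for optimality.

We instead compare the minimizer of $F(\cdot,M)$ with a single feasible point, one whose objective value is $\max\{M,M_*\}$. This merges two arguments of [6], the comparison with an optimal solution and the intermediate value argument. The resulting inequality gives the direction of each bisection step, the stopping rule, boundedness and optimality. It also gives error bounds at every iteration.

The statement in [6] needs one correction. The last step of its proof passes to the limit in $P(f_i(x^k))$, but no continuity of $P$ is assumed, and without some such assumption the conclusion is false. What is needed is

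$$
(\mathrm H)\qquad t_k\to t\in R\ \text{ and }\ P(t_k)\to0\quad\Longrightarrow\quad t\le0 .
$$

A lower semicontinuous $P$ satisfies (H), because then $P(t)\le\liminf P(t_k)=0$. So does a nondecreasing $P$, because $t>0$ would give $P(t_k)\ge P(t/2)>0$ for large $k$. In particular, (H) holds for all the penalties used in the examples of [6].

Section 2 contains the proof. Section 3, which the proof does not depend on, shows that (H) is necessary. Thus we obtain the theorem of [6] for every $P$ for which it is true.

## 2. Convergence of the method with objective parameters.

Fix any set $Y$ with $X\subset Y\subset R^n$, and consider the subproblem

$$
(\mathrm P(M))\qquad \min\ F(x,M)\quad\text{s.t.}\quad x\in Y.
$$

We begin with the comparison on which the proof rests. For the quadratic penalty and $M\le M_*$, the idea behind (2) goes back to Morrison [8].

**Theorem 2.1.** *Suppose that $X$ is nonempty, connected and compact and that $f_0$ is continuous. Let $M\le\max_X f_0$, and let $x_M$ solve $(\mathrm P(M))$. Then*

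$$
F(x_M,M)\le Q\big((M_*-M)^+\big), \tag{1}
$$

$$
f_0(x_M)\le\max\{M,M_*\}. \tag{2}
$$

*Moreover, $F(x_M,M)=0$ if and only if $M\ge M_*$.*

*Proof.* Since $f_0(X)=[M_*,\max_X f_0]$, some $z\in X$ has $f_0(z)=\max\{M,M_*\}$. The inequality $F(x_M,M)\le F(z,M)$ is (1). If (2) failed, then $f_0(x_M)-M>(M_*-M)^+$, which contradicts (1) because $Q$ is strictly increasing on $[0,\infty)$.

If $M\ge M_*$, then (1) gives $F(x_M,M)=0$. Conversely, if $F(x_M,M)=0$, then $x_M\in X$ and $M=f_0(x_M)\ge M_*$. □

**Definition 2.1.** A point $x\in R^n$ is an *$\epsilon$-solution* to (P) if $f_i(x)\le\epsilon$ for every $i\in I$.

We now recall the algorithm of [6]. As there, the subproblems it meets are understood to have global minimizers, and any of them may be chosen.

**OPFA Algorithm:**

**Step 1:** Take $\epsilon\ge0$, $x^0\in X$ and $a_1<M_*$. Put $b_1=f_0(x^0)$ and $k=1$.

**Step 2:** Put $M_k=(a_k+b_k)/2$, and find a global minimizer $x^k$ of $F(\cdot,M_k)$ on $Y$.

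**Step 3:** If $x^k\notin X$, put $[a_{k+1},b_{k+1}]=[M_k,b_k]$ and skip to Step 5.

**Step 4:** (Now $x^k\in X$.) If $F(x^k,M_k)>0$, stop. Otherwise put $[a_{k+1},b_{k+1}]=[a_k,M_k]$.

**Step 5:** If $b_{k+1}-a_{k+1}\le\epsilon$ and $x^k$ is an $\epsilon$-solution, stop. Otherwise increase $k$ by one and return to Step 2.

Following [6], we say that *the $Q$-level set is bounded* if

$$
S(L,f_0)=\{x^k\mid Q(f_0(x^k)-y_k)\le L,\ k=1,2,\dots\}
$$

is bounded for every $L>0$ and every convergent real sequence $\{y_k\}$. Put $\delta_k=2^{-k}(b_1-a_1)$.

**Theorem 2.2.** *Suppose that $X$ is connected and compact and that $Q$ and $f_i$ $(i\in I_0)$ are continuous. Then at every iteration of the OPFA algorithm,*

$$
|M_k-M_*|\le\delta_k,\qquad F(x^k,M_k)\le Q(\delta_k),\qquad f_0(x^k)\le M_*+\delta_k. \tag{3}
$$

*(i) If the algorithm stops at iteration $k$, then $x^k$ is an optimal solution to (P), or it is an $\epsilon$-solution with $f_0(x^k)\le M_*+\epsilon$.*

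*(ii) Suppose that the algorithm does not stop. If the $Q$-level set is bounded, then $\{x^k\}$ is bounded. Every limit point $x^*$ of $\{x^k\}$ satisfies $f_0(x^*)\le M_*$, and if $P$ satisfies (H), then $x^*$ is an optimal solution to (P).*

*Proof.* Since $M_k\le b_1=f_0(x^0)$, Theorem 2.1 applies at every iteration. Step 3 raises the left endpoint to $M_k$ only if $F(x^k,M_k)>0$, that is, $M_k<M_*$. Step 4 lowers the right endpoint to $M_k$ only if $F(x^k,M_k)=0$, that is, $M_k\ge M_*$. So $M_*$, which lies in $[a_1,b_1]$, stays in $[a_k,b_k]=[M_k-\delta_k,M_k+\delta_k]$. This is the first bound in (3), and the other two then follow from (1) and (2).

(i) At a stop in Step 4, $x^k\in X$ and $M_k<M_*$, so $x^k$ is optimal by (2). At a stop in Step 5, $x^k$ is an $\epsilon$-solution and $\delta_k=b_{k+1}-a_{k+1}\le\epsilon$, so (3) gives $f_0(x^k)\le M_*+\epsilon$.

(ii) By (3), $M_k\to M_*$ and $Q(f_0(x^k)-M_k)\le Q(\delta_1)$. Hence the whole sequence lies in $S(Q(\delta_1),f_0)$ with $y_k=M_k$, which gives the boundedness claim. Also by (3), a limit point $x^*$ has $f_0(x^*)\le M_*$, and $P(f_i(x^k))\le Q(\delta_k)\to0$ for each $i\in I$. Applying (H) along a subsequence converging to $x^*$ gives $f_i(x^*)\le0$. Thus $x^*$ is feasible, and therefore optimal. □

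**Remark 1.** Theorem 2.4 of [6] takes $Y$ open, which is not needed here. Its part (i) asserts only approximate feasibility at a stop in Step 5, whereas we also bound the objective value. The continuity of $Q$ was used only in the form $Q(t)\to0$ as $t\downarrow0$.

**Remark 2.** Under the hypotheses of Theorem 2.2, suppose that (H) holds, that the $Q$-level set is bounded, and that $\epsilon>0$. Then the algorithm stops. Otherwise a subsequence would converge to a feasible point, and its late terms would pass the test in Step 5.

## 3. Examples.

We first show that the hypotheses printed in [6, Theorem 2.4] do not make limit points feasible. Throughout this section $n=m=1$, $Y=R$ and $X=\{0\}$, and the algorithm starts with $x^0=0$, $a_1=-1$ and $\epsilon=0$. Both objectives below vanish at $0$, so $M_*=b_1=0$. As long as the iterates are infeasible, the algorithm continues and $M_k=-2^{-k}$.

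**Example 3.1.** Let $f_0(x)=\min\{0,1-|x|\}$, $f_1(x)=|x|$, $Q(t)=t^2$, and

$$
P(t)=\begin{cases}0,& t\le0,\\ t,& 0<t\le1,\\ (t-1)^2,& t>1.\end{cases}
$$

Let $\mu>0$. For $|x|\le1$ we have $F(x,-\mu)\ge\mu^2$. For $|x|=1+u$ with $u>0$ we have

$$
F(x,-\mu)=(\mu-u)^2+u^2,
$$

whose least value $\mu^2/2$ is attained only at $u=\mu/2$. Hence $|x^k|=1+2^{-k-1}$ for all $k$. The iterates are bounded, so the $Q$-level set is bounded, and all hypotheses of [6, Theorem 2.4] hold. Yet every limit point is $1$ or $-1$, and both are infeasible. □

The same failure occurs for every $P$ that violates (H).

**Theorem 3.1.** *Let $Q$ be continuous, and suppose that $P$ does not satisfy (H). Then there are continuous $f_0,f_1:R\to R$ with $X=\{0\}$ for which the OPFA algorithm, started as above, behaves as follows. Every subproblem it meets has a global minimizer. For every choice of minimizers the run is infinite, the $Q$-level set is bounded, and $\{x^k\}$ converges to an infeasible point.*

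*Proof.* Choose $t_k\to t>0$ with $P(t_k)\to0$. After passing to a subsequence, we may assume that $t_k>0$, that $P(t_k)$ is strictly decreasing, and that

$$
P(t_k)<Q(2^{-k-1}),\qquad k=1,2,\dots. \tag{4}
$$

Consider the disjoint intervals $J_k=[1+\frac1{2k+1},\,1+\frac1{2k}]$, which accumulate at $1$. Define $f_1(x)=t|x|$ for $x\le1$, $f_1=t_k$ on $J_k$, and $f_1=t_1$ on $[3/2,\infty)$, and interpolate linearly between consecutive intervals. Let $f_0$ vanish outside the $J_k$. On $J_k$, let it be the tent function with value $0$ at the endpoints and $-2^{-k}$ at the midpoint. Both functions are continuous, and $X=\{0\}$.

Take $M=-2^{-k}$. For $j\le k$, the function $f_0$ takes the value $M$ on $J_j$, so the minimum of $F(\cdot,M)$ on $J_j$ is attained and equals $P(t_j)$. Outside $J_1\cup\dots\cup J_k$ we have $f_0\ge-2^{-k-1}$, so (4) gives

$$
F(x,M)\ge Q(2^{-k-1})>P(t_k).
$$

Thus $F(\cdot,M)$ has global minimizers, and they all lie in $J_k$. By induction, $M_k=-2^{-k}$ and $x^k\in J_k$ for all $k$. The iterates are therefore bounded, as is the $Q$-level set, and they converge to $1$, where $f_1(1)=t>0$. □

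## 4. Conclusions.

For a continuous problem with a connected and compact feasible set and a continuous $Q$, the convergence of the OPFA algorithm follows from one comparison and the halving of an interval. The error bounds (3), the conclusions for a finite run, and the boundedness of an infinite run with bounded $Q$-level set require no regularity of $P$. Limit points are optimal for all such problems if and only if $P$ satisfies (H). We have not considered the modified algorithm of [6], which replaces global minimizers by approximate stationary points.
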